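\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Scal}{S^{\mathrm{cal}}}
\newcommand{\Stest}{S^{\mathrm{test}}}
\newcommand{\Ical}{\mathcal I_{\mathrm{cal}}}
\newcommand{\Itest}{\mathcal I_{\mathrm{test}}}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\nn}{\mathbf n}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Conformalized Interval Arithmetic with Asymmetric Calibration:\\
The Optimal Rate at Every Split}
\author{Claude}
\date{Autonomous unpublished manuscript}

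\begin{document}
\maketitle

\begin{abstract}
Symmetric calibration gives distribution-free prediction intervals for the sum of the unknown labels in a group, but it needs as many calibration labels as test labels. We determine what can be done with fewer. Suppose there are $K$ groups and each label is available for calibration with probability $p$. For every $p\in(0,1)$, we construct intervals that are valid in finite samples and, with high probability, no wider than the oracle interval of level $1-\alpha+\eps$. Up to logarithmic factors,
\[
\eps=K^{-\frac12\min\{1,\;p/(1-p)\}^2}.
\]
The labels may be arbitrary real numbers, and the bound does not depend on the group sizes. A matching lower bound shows that the exponent is optimal, so the symmetric split $p=1/2$ is the location of a phase transition. The additive structure matters: for general symmetric functions of the unknown labels, nontrivial calibration can be impossible at every $p<1/2$.
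\end{abstract}

\section{Introduction}

Conformal prediction \cite{vovk} compares an unknown test score with observed scores that have the same distribution. When the target is a sum of unknown labels, such as the cost of a route or the total of a class, such scores may not exist, because no group is fully observed. Luo and Zhou \cite{lz} resolved this by \emph{symmetric calibration}. If each label goes to the calibration set or the test set by a fair coin, then the calibration part and the test part of a group have the same law, whatever the dependence within the group. Their method, conformalized interval arithmetic (CIA), uses one to calibrate the other.

As they point out, this requires more observed labels than unobserved ones. In many prediction problems the opposite holds: sensors cover a minority of roads, and surveys reach a minority of households. It is natural to ask whether the even split is only a convenience of the proof, or whether valid and efficient intervals are impossible without it.

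We show that the answer lies in between, and we find the exact exponent. Let $p$ be the calibration probability, and put
\[
q=1-p,\qquad \rho=\min\{1,p/q\}.
\]
For $p<1/2$ the test sum cannot be imitated by subsampling the calibration labels. However, its characteristic function is the value at $s=0$ of an analytic function of a complex parameter $s$. This function is bounded by one on a vertical line to the left of the origin, and it has an unbiased estimator bounded by one on a vertical line to the right. Extrapolating between the two lines costs a power of $K$ that depends only on $\rho$.

Coverage is a statement about distribution functions. Passing to them from characteristic functions usually requires smoothness, or bounds on the range and resolution of the labels. We remove all such conditions with a new inequality for convolutions of complex measures, proved by an inverse Littlewood--Offord argument.

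The contributions are as follows.
\begin{enumerate}
\item We introduce \emph{asymmetric calibration}. It estimates the whole distribution function of the test sums with uniform error $K^{-\rho^2/2}$, up to logarithms, and gives valid intervals at every $p$ (Theorem~\ref{thm:upper}). It extends to overlapping groups and unequal sampling probabilities (Theorem~\ref{thm:general}).
\item We prove that $\rho^2/2$ is the minimax exponent (Theorems~\ref{thm:lower} and~\ref{thm:minimax}). The lower bound holds for residuals in $\{-1,0,1\}$ and groups of polylogarithmic size, even if the intervals may exceed the oracle width by any finite factor.
\item We show that no such result holds for general symmetric functions of the test labels when $p<1/2$ (Proposition~\ref{prop:secret}).
\end{enumerate}

\section{Preliminary and Problem Setup}

We first recall symmetric calibration. We then define the efficiency of a calibration rule and explain why simple corrections fail.

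\subsection{Symmetric Calibration}

A black-box model, fitted on a training set, gives predictions $\hat y_i$ and residuals $r_i=y_i-\hat y_i$ on the remaining indices. Let $S_1,\dots,S_K$ be finite groups of these indices. They are disjoint until Section~\ref{sec:ext}. Each index is assigned to the calibration set $\Ical$ with known probability $p\in(0,1)$, and otherwise to the test set $\Itest$. The assignments are independent of each other, of the groups and of the residuals. Write
\[
\Scal_k=S_k\cap\Ical,\qquad \Stest_k=S_k\cap\Itest,\qquad T_k=\sum_{i\in\Stest_k}r_i .
\]
We observe the groups, the split and the calibration residuals. A threshold $\hat Q$ defines the interval
\begin{equation}\label{eq:interval}
\mathcal C(\Stest_k)=\Big[\sum_{i\in\Stest_k}\hat y_i-\hat Q,\ \sum_{i\in\Stest_k}\hat y_i+\hat Q\Big],
\end{equation}
which covers $\sum_{i\in\Stest_k}y_i$ exactly when $|T_k|\le\hat Q$.

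Symmetric calibration takes $\hat Q$ to be the conformal quantile of the scores $|\sum_{i\in\Scal_\ell}r_i|$, $\ell\ne k$. For exchangeable groups and $p=1/2$, its coverage is at least $1-\alpha$ \cite[Theorem 1]{lz}. If $p>1/2$, keeping each calibration label with probability $q/p$ restores the symmetry. This argument applies to any symmetric function in place of the sum.

\subsection{Problem Setup and Naive Approaches}

Infinite intervals are always valid, so we need a benchmark. Suppose the groups' residual vectors are i.i.d.\ from a law $P$ on finite real sequences. The dependence within a group is arbitrary. An oracle that knows $P$ and wants coverage $\tau$ uses the threshold
\[
Q^P_\tau=\inf\{t\ge0:\PP(|T_1|\le t)\ge\tau\},\qquad \inf\emptyset=\infty .
\]
A \emph{rule} is any map, possibly randomized, from the observations to intervals $\mathcal C(\Stest_k)$ that contain the point predictions $\sum_{i\in\Stest_k}\hat y_i$. The intervals need not be symmetric or of equal length. A rule has \emph{slack} $\eps\ge0$ if, for every $P$,
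\begin{itemize}
\item[(V)] $\PP\big(\sum_{i\in\Stest_k}y_i\in\mathcal C(\Stest_k)\big)\ge1-\alpha$ for every $k$;
\item[(E)] with probability at least $1-K^{-2}$, all its intervals have length at most $2Q^P_{1-\alpha+\eps}$.
\end{itemize}
Let $\eps^*_K(p,\alpha)$ be the infimum of the achievable slacks. For $p\ge1/2$, symmetric calibration and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{massart} give slack $O(\sqrt{\log K/K})$.

For $p<1/2$, one might multiply the calibration quantile by a correction factor. In large groups, the right factor is $q/p$ if all residuals are equal, $\sqrt{q/p}$ if they are independent standard normal, and $1$ if they sum to zero within each group. Sometimes no factor works. Take singleton groups whose residual is $1$ with probability $a$ and $0$ otherwise, where $pa<\alpha<qa$. For large $K$ the calibration quantile is zero with high probability, and the coverage tends to $1-qa<1-\alpha$.

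In fact, no correction can work for all symmetric functions.

\begin{prop}\label{prop:secret}
Let $p<1/2$, $K\ge1$ and $\delta>0$. For every sufficiently large prime $\ell$, there are a symmetric function $\varphi$ with values in $\{0,\dots,\ell-1\}$ and a law $P$ with the following properties. Under $P$, the target $\varphi((r_i)_{i\in\Stest_1})$ is zero with probability at least $1-\delta$. Yet every prediction set that covers this target with probability at least $1-\alpha$ under all laws has expected cardinality at least $(1-\alpha-\delta)\ell$ under $P$.
\end{prop}

A method for $p<1/2$ must therefore use the structure of the sum. All proofs are in the appendices.

\section{Asymmetric Calibration}

In this section the residuals are arbitrary fixed numbers, and only the split is random. For complex $s$ and $|u|=1$, define
\begin{equation}\label{eq:zv}
z_s(u)=1-\frac{q(1-u)}{1+sq(1-u)},\qquad v_s(u)=1-\frac{1-z_s(u)}{p}.
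\end{equation}
Since $z_0(u)=p+qu$, the characteristic function of $T_k$ is $\prod_{i\in S_k}z_0(e^{\ii\omega r_i})$. Since $q+pv_s=z_s$,
\begin{equation}\label{eq:unbiased}
\E\prod_{i\in\Scal_k}v_s(e^{\ii\omega r_i})=\prod_{i\in S_k}z_s(e^{\ii\omega r_i}).
\end{equation}
At $s=0$ the estimator on the left can be exponentially large in the group size. To see where it is bounded, use $\Re\frac1{1-u}=\frac12$ and the identity $1-|z|^2=|1-z|^2\big(2\Re\frac1{1-z}-1\big)$. They give
\begin{equation}\label{eq:modulus}
1-|z_s|^2=|1-z_s|^2\Big(2\Re s+\frac pq\Big),\qquad
1-|v_s|^2=p\,|1-v_s|^2\Big(2\Re s+\frac pq-\frac qp\Big).
\end{equation}
So the right side of \eqref{eq:unbiased} has modulus at most one for $\Re s\ge-\frac\rho2$, and the estimator has modulus at most one for $\Re s\ge\frac1{2\rho}-\frac\rho2$. The origin lies a fraction $\rho^2$ of the way from the first line to the second. This is the source of the exponent.

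With $L=\log K$, we use two slightly shifted lines and a weighted Cauchy kernel:
\begin{equation}\label{eq:kernel}
\sigma_-=-\frac\rho2\Big(1-\frac1L\Big),\qquad
\sigma_+=\frac1{2\rho}-\frac\rho2+\frac1L,\qquad
\kappa(s)=\frac{e^{\rho Ls+s^2}}{2\pi s}.
\end{equation}
For $\Re s>-\rho/2$, the Fourier series of $v_s$ converges absolutely. Hence $\prod_{i\in\Scal_k}v_s(e^{\ii\omega r_i})=\int e^{\ii\omega x}\hat\nu_{k,s}(dx)$ for a finite complex measure $\hat\nu_{k,s}$ determined by the calibration residuals. Put $\hat H_{k,s}(t)=\hat\nu_{k,s}((-\infty,t])$ and
\begin{equation}\label{eq:Fhat}
h_k(t)=\Re\int_\R\kappa(\sigma_++\ii y)\,\hat H_{k,\sigma_++\ii y}(t)\,dy,\qquad
\hat F(t)=\frac1K\sum_{k=1}^Kh_k(t).
\end{equation}
Algorithm~\ref{alg} uses $\hat F$ in place of the unobserved empirical distribution function
\[
F(t)=\frac1K\sum_{k=1}^K\mathbf 1\{T_k\le t\}.
\]

\begin{algorithm}[ht]
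\caption{CIA with Asymmetric Calibration}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} groups, predictions, calibration labels, the probability $p$, levels $0<\beta\le\alpha<1$.
\STATE Compute $\hat F$ from \eqref{eq:Fhat} and $\eps$ from \eqref{eq:eps}.
\STATE $\hat G(t)\leftarrow\hat F(t)-\lim_{x\uparrow-t}\hat F(x)$ for $t\ge0$.
\STATE $\hat Q\leftarrow\inf\{t\ge0:\hat G(t)\ge1-\alpha+\beta+2\eps\}$.
\STATE \textbf{Output:} the intervals \eqref{eq:interval}.
\end{algorithmic}
\end{algorithm}

The main difficulty in the analysis is that the measures involved are not positive. A bound on the Fourier transform of a complex measure does not bound its distribution function. Fourier inversion can lose a constant at each dyadic scale, and arbitrary residuals can occupy arbitrarily many scales. The next lemma shows that this loss does not occur for our products.

For $A\ge2$, call a $2\pi$-periodic function $G$ \emph{$A$-dissipative} if it is holomorphic and bounded by $A$ on $|\Im\theta|<1/A$, if $G(0)=1$, and if
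\[
|G(\theta)|\le\exp\{-(1-\cos\theta)/A\}\qquad(\theta\in\R).
\]

\begin{lemma}\label{lem:key}
There is an absolute constant $D$ with the following property. Let $G_1,\dots,G_m$ be $A$-dissipative and let $r_1,\dots,r_m\in\R$. Let $\nu$ be the finite complex measure with $\int e^{\ii\omega x}\nu(dx)=\prod_iG_i(r_i\omega)$, and let $H(t)=\nu((-\infty,t])$. Then
\begin{itemize}
\item[(a)] $\sup_t|H(t)|\le A^D$;
\item[(b)] for every $L\ge2$, the function $H$ is uniformly within $e^{-L}$ of a right-continuous function of total variation at most $\exp\{(AL)^D\}$.
\end{itemize}
\end{lemma}

Neither bound depends on $m$ or on the $r_i$. Part (a) controls the bias and variance of $\hat F(t)$, and part (b) makes the control uniform in $t$. Let $Q^*_\tau$ be the $\tau$-quantile of the realized values $|T_1|,\dots,|T_K|$, with $Q^*_\tau=\infty$ for $\tau>1$. This is the best threshold in hindsight.

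\begin{theorem}\label{thm:upper}
There are an absolute constant $D$ and a constant $C=C(p)$ such that the following holds for $K\ge8$ disjoint groups of any sizes and any real residuals. Let
\begin{equation}\label{eq:eps}
\eps=C\,K^{-\rho^2/2}(\log K)^D\sqrt{\log(2/\beta)}.
\end{equation}
With probability at least $1-\beta$,
\[
\sup_{t\in\R}|\hat F(t)-F(t)|\le\eps
\qquad\text{and}\qquad
Q^*_{1-\alpha+\beta}\le\hat Q\le Q^*_{1-\alpha+\beta+4\eps}.
\]
Moreover,
\[
\frac1K\sum_{k=1}^K\PP\Big(\sum_{i\in\Stest_k}y_i\in\mathcal C(\Stest_k)\Big)\ge1-\alpha .
\]
If the groups are random and exchangeable, each group has marginal coverage at least $1-\alpha$.
\end{theorem}

\begin{remark}
The theorem also covers a calibration set drawn uniformly among the subsets of size $pN$ of the $N$ non-training indices. This is the independent split conditioned on an event of probability at least $1/(N+1)$, so it suffices to replace $\beta$ by $\beta/(N+1)$ in \eqref{eq:eps}.
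\end{remark}

\section{The Price of Asymmetry}

We now show that the exponent cannot be improved. The following heuristic guides the construction. Suppose a group has $N$ residuals equal to one and the rest zero. The calibration sum divided by $p$ is $N$ plus noise of variance $Nq/p$. The test sum divided by $q$ is $N$ plus noise of variance $Np/q$, which is smaller by the factor $\rho^2$. An oscillation in the law of $N$ that is damped to $K^{-1/2}$ in the calibration data should therefore survive with amplitude $K^{-\rho^2/2}$ in the test data.

The proof must also account for the information in the group size and the observed zeros. In addition, it pairs an oscillation in the number of $+1$'s with its complex conjugate in the number of $-1$'s. This places the discrepancy at $T_k=0$, where inflating the oracle width has no effect.

\begin{theorem}\label{thm:lower}
Fix $p,\alpha\in(0,1)$. There are $c,C>0$ such that, for all large $K$, there exist laws $P_+$ and $P_-$ on vectors with entries in $\{-1,0,1\}$, of a common fixed length at most $C\log^6K$, with the following properties.
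\begin{itemize}
\item[(a)] Under $P_\pm$ we have $\PP(T_1=0)=1-\alpha\pm\eps$, where $\eps\ge cK^{-\rho^2/2}(\log K)^{-36}$.
\item[(b)] The laws $\mathbb O_\pm$ of the observations from $K$ independent groups satisfy $\chi^2(\mathbb O_-\|\mathbb O_+)\to0$ as $K\to\infty$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{theorem}\label{thm:minimax}
Fix $p,\alpha\in(0,1)$ and let $\rho=\min\{1,p/(1-p)\}$. There are $c,C>0$ and an absolute constant $D$ such that, for all large $K$,
\[
c\,K^{-\rho^2/2}(\log K)^{-36}\ \le\ \eps_K^*(p,\alpha)\ \le\ C\,K^{-\rho^2/2}(\log K)^D .
\]
The lower bound remains true if the factor $2$ in {\rm(E)} is replaced by any finite number, which may depend on $K$.
\end{theorem}

Up to logarithms, the optimal slack is thus $K^{-1/2}$ for all $p\ge1/2$, $K^{-2/9}$ at $p=2/5$, and $K^{-1/8}$ at $p=1/3$. The even split is the smallest calibration fraction that retains the usual rate of split conformal prediction.

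\begin{remark}
The lower bound is not caused by the high confidence required in (E). By Theorem~\ref{thm:lower}(b), every threshold $\hat Q$ fails in one of two ways with probability at least $1/2-o(1)$. Either $\hat Q<1$ under $P_-$, so that it covers a new group with probability at most $1-\alpha-\eps$. Or $\hat Q\ge1$ under $P_+$, where the threshold zero already has coverage $1-\alpha+\eps$.
\end{remark}

\section{Extensions}\label{sec:ext}

The estimator \eqref{eq:Fhat} is an average of bounded contributions, one from each group. This allows us to relax the sampling model and to change the score.

\subsection{Overlapping Subsets and Unequal Probabilities}

Suppose each index belongs to at most $\Delta$ groups. Suppose index $i$ is assigned to $\Ical$ independently with a known probability $p_i\in[p,\bar p]\subset(0,1)$, which may depend on its features. Define $\rho$ from the lower bound $p$. For index $i$, use $p_i$ and $q_i=1-p_i$ in \eqref{eq:zv}. Put $n=K/\Delta$ and take $L=\log n$ in \eqref{eq:kernel}.

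\begin{theorem}\label{thm:general}
If $n\ge8$, then for any fixed groups and residuals, the uniform bound, the bounds on $\hat Q$ and the average coverage guarantee of Theorem~\ref{thm:upper} hold with
\[
\eps=C(p,\bar p)\,n^{-\rho^2/2}(\log n)^D\sqrt{\log(2/\beta)} .
\]
\end{theorem}

\subsection{Weighted Sums and Quantile Regression}

The proof is unchanged if group $k$ uses the residuals $a_{ki}r_i$, for known weights $a_{ki}$ chosen before the split. This covers normalization by a fitted scale for each group. Since $\hat F$ estimates the distribution of the signed sums, it also gives one-sided bounds. Applying these to the residuals from a lower and an upper fitted quantile, with error levels adding to $\alpha$, gives a valid version of conformalized quantile regression \cite{cqr} for sums at every $p$.

\section{Related Work}

We describe the closest earlier results and the ideas that we take from them.

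\paragraph{Prediction of Aggregates.} The problem and the interval \eqref{eq:interval} come from Luo and Zhou \cite{lz}, whose guarantees require the even split. Batch predictive inference \cite{batch} and transductive conformal inference \cite{gazin} allow more test points than calibration points. They rely on exchangeability of individual observations, which generally fails when groups have their own effects. SymmPI \cite{symmpi} derives prediction sets from general distributional invariances. For $p<1/2$, exchanging the calibration and test parts of a group is no longer such an invariance.

\paragraph{Population Recovery.} Lossy population recovery \cite{drwy} asks for the probabilities of individual binary strings when each bit is observed with probability $p$. The unbiased estimator of \cite{drwy} is a precursor of \eqref{eq:unbiased}. Moitra and Saks \cite{ms} obtained polynomial sample complexity for every $p$. Polyanskiy, Suresh and Wu \cite{psw} found the optimal error $K^{-\rho/2}$ up to logarithms, with its transition at $p=1/2$; see also \cite{dos}. Our strip argument builds on their use of a M\"obius map and the three-lines theorem.

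Our target is different. It is a halfspace probability with unknown real weights, estimated uniformly over thresholds, and its exponent is $\rho^2/2$. It also cannot be reached by first estimating the distribution of complete group totals. For $p<1/2$, that distribution cannot be estimated uniformly at any polynomial rate, as noted at the end of Appendix~\ref{app:lower}.

\paragraph{Estimating the Unseen.} Polyanskiy and Wu \cite{pw} characterize the minimax risk of a single linear functional by a $\chi^2$ modulus of continuity. They evaluate it for the distinct elements and unseen species problems, which have similar transitions. Eriksson \cite{eriksson} constructs prediction intervals for the number of unseen species. These works do not treat the distribution of sums of real labels.

\paragraph{Complex Convolutions and Anti-concentration.} Convolution powers of one complex sequence on $\Z$ are well understood \cite{thomee,dsc}. Lemma~\ref{lem:key} allows each factor to be dilated by a different real number. Its proof uses Esseen's concentration inequality \cite{esseen} and the maximal dissociated set argument of Tao and Vu \cite{tv}. For overlapping groups we use Finner's inequality \cite{finner}, which yields tail bounds of the type in \cite{glss}. Proposition~\ref{prop:secret} is an application of Shamir's secret sharing \cite{shamir}.

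\section{Applications}

The results apply to both tasks studied in \cite{lz}.

\paragraph{Group Average Prediction.} Estimate the average of class $k$ using its known labels and the predictions of its unknown labels. The error is $T_k$ divided by the size of the class. Theorem~\ref{thm:upper}, applied to the rescaled residuals, gives intervals for the class averages at any sampling fraction, without a model for the dependence within a class.

\paragraph{Path Cost Prediction.} Suppose the routes are chosen from the training labels and the predictions, so that they do not depend on the split. Theorem~\ref{thm:general} then applies to arbitrary edge costs. Here $1/n$ is the largest fraction of routes that use any one non-training edge.

\section{Conclusion}

Distribution-free intervals for sums do not need an even split. They can approach the oracle at every calibration fraction, with optimal slack $K^{-\rho^2/2}$ up to logarithms. Our results concern statistical rates. We have not optimized the constants or the logarithmic factors, and Algorithm~\ref{alg} is informative only when $K$ is large enough that $\eps$ is small compared with $\alpha$. The exact logarithmic factor and an efficient implementation remain open.

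\appendix

\section{Proof of Proposition~\ref{prop:secret}}

Take an even $m$ with $Ke^{-2m(1/2-p)^2}\le\delta$ and a prime $\ell>m$. For $a\in\mathbb F_\ell=\{0,\dots,\ell-1\}$, define $P_a$ as follows. Draw a uniform polynomial $g$ over $\mathbb F_\ell$ of degree at most $m/2$ with $g(0)=a$, and let the residuals be $j\ell+g(j)$ for $1\le j\le m$. The function $\varphi$ decodes its arguments into pairs $(j,g(j))$ and returns the constant term of the interpolating polynomial of least degree. It returns zero on inputs that cannot be decoded.

By Hoeffding's inequality, with probability at least $1-\delta$ every group has fewer than $m/2$ calibration labels. This event depends only on the split. On it the target equals $a$, while the observed values $g(j)$ are independent and uniform for every $a$. So a valid set $\mathcal C$ satisfies $\PP_{P_0}(a\in\mathcal C)\ge1-\alpha-\delta$ for each $a$. Sum over $a$ and take $P=P_0$. \qed

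\section{Proof of Lemma~\ref{lem:key}}

Let $L\ge2$. We write $\poly$ for a quantity bounded by $(AL)^D$, with an absolute $D$ that may change between occurrences. All constants in this appendix are absolute. Let $\phi(\omega)=\prod_iG_i(r_i\omega)$.

\paragraph{Step 1: A dyadic decomposition.}
Let $X=\sum_ir_i(N_i-N_i')$, where $N_i,N_i'$ are independent Poisson variables of mean $1/(2A)$. Its characteristic function is $\phi_X(\omega)=\exp\{-\sum_i(1-\cos r_i\omega)/A\}\ge|\phi(\omega)|$. Define
\begin{equation}\label{eq:fejer}
\mathcal L(\tau)=\E\Big(1-\frac{|X|}\tau\Big)_+
=\frac\tau{2\pi}\int\Big(\frac{\sin(\tau\omega/2)}{\tau\omega/2}\Big)^2\phi_X(\omega)\,d\omega .
\end{equation}
This function is nondecreasing and tends to one as $\tau\to\infty$.

Fix an even Schwartz function $\chi$ whose Fourier transform $\hat\chi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Xi(y)=\int_{-\infty}^y\chi$ and $\psi(y)=\Xi(y)-\Xi(y/2)$. Then $\psi$ is an odd Schwartz function whose Fourier transform is supported in $[-2,2]$. For $j\in\Z$, set
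\[
H_j(t)=\int\Xi(2^{-j}(t-x))\,\nu(dx),\qquad
b_j(t)=H_j(t)-H_{j+1}(t)=\int\psi(2^{-j}(t-x))\,\nu(dx).
\]
By dominated convergence, $H_j(t)\to\frac12$ as $j\to\infty$, and $H_j(t)\to\widetilde H(t):=H(t)-\frac12\nu(\{t\})$ as $j\to-\infty$. Since $\psi(0)=0$, and by Fourier inversion and \eqref{eq:fejer}, there is a constant $C_0$ with
\begin{equation}\label{eq:bj}
|\psi(y)|\le C_0\min\{|y|,|y|^{-1}\},\qquad |b_j(t)|\le C_0\,\mathcal L(2^j).
\end{equation}

\paragraph{Step 2: Concentration forces structure.}
In Steps 2 and 3, assume $\mathcal L(1)\ge e^{-L}$. Esseen's inequality \cite{esseen} states that for independent $X_i$ with independent copies $X_i'$,
\[
\sup_x\PP\Big(x\le\sum_iX_i\le x+1\Big)\le C\Big(\sum_i\E\min\{1,(X_i-X_i')^2\}\Big)^{-1/2}.
\]
For $X_i=r_i(N_i-N_i')$, the difference $X_i-X_i'$ is $r_i$ times an integer that is nonzero with probability at least $c/A$. Since $\PP(|X|<1)\ge e^{-L}$, we obtain
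\[
V:=\sum_i\min\{1,r_i^2\}\le CAe^{2L}.
\]

Call an index set $I$ \emph{separated} if $|\sum_{i\in I}\epsilon_ir_i|\ge1$ for every nonzero $\epsilon\in\{-1,0,1\}^I$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\phi_X(\omega)\le\prod_{i\in I}\Big(1-\frac1{2A}+\frac{\cos r_i\omega}{2A}\Big).
\]
Expand the product into exponentials and insert it in \eqref{eq:fejer} with $\tau=1$. If $I$ is separated, only the constant term survives. Thus $e^{-L}\le(1-\frac1{2A})^{|I|}$, and $|I|\le2AL$.

Take a maximal separated set and let $\xi\in\R^d$, $d\le2AL$, be its vector of weights $r_i$. By maximality,
\[
r_i=a_i\cdot\xi+e_i,\qquad a_i\in\{-1,0,1\}^d,\qquad|e_i|<1,
\]
for every $i$. We choose $a_i=0$ whenever $|r_i|<1$. Then at most $V$ indices have $a_i\ne0$, and $\sum_ie_i^2\le V$.

\paragraph{Step 3: The smoothed measure lives near a progression.}
Let $f=\nu*\chi=H_0'$. We claim that there are $\mu\in\R$ and a positive integer $N\le e^{\poly}$ such that
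\begin{equation}\label{eq:structure}
\int|f|\le e^{\poly},\qquad\int_{\R\setminus E}|f|\le e^{-L},
\end{equation}
where $E=\{\mu+\nn\cdot\xi+y:\ \nn\in\Z^d,\ \|\nn\|_\infty\le N,\ |y|\le N\}$.

By Cauchy's estimates, $|G_i'|,|G_i''|\le\poly$ on $|\Im\theta|\le1/(2A)$. Hence $|G_i(\theta)|\le1+\poly\cdot|\Im\theta|$ there. On the real line $|G_i|$ is maximal at zero, so $G_i'(0)=\ii\mu_i$ with $\mu_i$ real. Put $\mu=\sum_{a_i=0}\mu_ie_i$ and
\[
\Phi(\theta,\omega)=\prod_{a_i\ne0}G_i(a_i\cdot\theta+e_i\omega)\prod_{a_i=0}e^{-\ii\mu_ie_i\omega}G_i(e_i\omega).
\]
Then $\phi(\omega)=e^{\ii\mu\omega}\Phi(\omega\xi,\omega)$.

Choose $1\le R\le e^{\poly}$ so large that the following holds for $\omega\in[-2,2]$ and $\theta\in\mathbb C^d$ with $\|\Im\theta\|_\infty\le1/R$. Each factor in the first product has modulus at most $1+1/(V+1)$, and its first two $\omega$-derivatives are bounded by $\poly$. Each factor in the second product has modulus at most one and has zero derivative at $\omega=0$, so its first two derivatives are bounded by $\poly\cdot e_i^2$. Any subproduct has modulus at most $e$. The Leibniz rule now gives
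\[
|\partial_\omega^l\Phi|\le\poly\cdot(V+1)^2\le e^{\poly},\qquad l=0,1,2.
\]
Expand $\Phi(\theta,\omega)=\sum_{\nn\in\Z^d}\Phi_\nn(\omega)e^{\ii\nn\cdot\theta}$. Shifting the contours in $\theta$ gives $|\Phi_\nn^{(l)}(\omega)|\le e^{\poly}e^{-\|\nn\|_1/R}$ for $l\le2$. Also,
\[
f(x)=\frac1{2\pi}\sum_\nn\int\hat\chi(\omega)\Phi_\nn(\omega)e^{\ii\omega(\mu+\nn\cdot\xi-x)}\,d\omega .
\]
Bounding each integral directly and after two integrations by parts, we get
\[
|f(x)|\le e^{\poly}\sum_\nn\frac{e^{-\|\nn\|_1/R}}{1+(x-\mu-\nn\cdot\xi)^2}.
\]
Since $\sum_\nn e^{-\|\nn\|_1/(2R)}\le(5R)^d\le e^{\poly}$, the first bound in \eqref{eq:structure} follows. The integral outside $E$ is at most $e^{\poly}(e^{-N/(2R)}+1/N)$, which gives the second bound for a suitable $N\le e^{\poly}$.

\paragraph{Step 4: Few scales contribute.}
We now drop the assumption on $\mathcal L(1)$ and show that, for every $t$ and every $L\ge2$,
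\begin{equation}\label{eq:count}
\#\{j\in\Z:|b_j(t)|>2C_0e^{-L}\}\le\poly .
\end{equation}
It suffices to take an arbitrary element $j_0$ of this set and bound the number of larger elements. Rescale $t$ and the $r_i$ so that $j_0=0$. Then $\mathcal L(1)\ge e^{-L}$ by \eqref{eq:bj}, so \eqref{eq:structure} holds. For $j\ge1$, the Fourier transform of $\psi(2^{-j}\,\cdot)$ is supported in $[-1,1]$, and therefore
\begin{equation}\label{eq:bjf}
b_j(t)=\int\psi(2^{-j}(t-x))f(x)\,dx .
\end{equation}

For $x\in E$, the number $t-x$ is within distance one of the set
\[
\Gamma=\{n_0(t-\mu)+n_1\xi_1+\dots+n_d\xi_d+n_{d+1}:\ n_l\in\Z,\ |n_l|\le N\}.
\]
Let $\mathcal J=\{\lfloor\log_2|g|\rfloor:g\in\Gamma\setminus\{0\}\}$, and note that $0\in\mathcal J$. Pick one element of $\Gamma$ from every second scale in $\mathcal J$. This gives $J\ge|\mathcal J|/2$ elements, each more than twice as large in modulus as the previous one. Their $2^J$ subset sums are distinct, and each has coefficients bounded by $JN$. Thus $2^J\le(2JN+1)^{d+2}$, which implies $|\mathcal J|\le\poly$.

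Let $w\ge1$ be an integer, and let $j\ge1$ have distance more than $w$ from $\mathcal J$. In particular $j>w$. Every $g\in\Gamma$ has $|g|\le2^{j-w}$ or $|g|\ge2^{j+w+1}$. So every $x\in E$ has $|t-x|\le2^{j-w+1}$ or $|t-x|\ge2^{j+w}$. By \eqref{eq:bj}, \eqref{eq:structure} and \eqref{eq:bjf},
\[
|b_j(t)|\le2C_0\,2^{-w}e^{\poly}+C_0e^{-L}.
\]
This is at most $2C_0e^{-L}$ for a suitable $w\le\poly$. At most $(2w+1)|\mathcal J|\le\poly$ values of $j\ge1$ remain, which proves \eqref{eq:count}.

\paragraph{Step 5: Summation.}
Applying \eqref{eq:count} at the levels $L+1,L+2,\dots$ gives, for every $t$,
\begin{equation}\label{eq:tail}
\sum_{j:\,|b_j(t)|\le2C_0e^{-L}}|b_j(t)|\le\sum_{l\ge0}2C_0e^{-L-l}\big(A(L+l+1)\big)^D\le e^{-L}\poly .
\end{equation}
Take $L=2$ in \eqref{eq:count} and \eqref{eq:tail}, and use $|b_j|\le C_0$. This gives $|\widetilde H(t)|\le\frac12+\sum_j|b_j(t)|\le A^D$. The function $H$ is right-continuous and equals $\widetilde H$ outside a countable set, so (a) follows.

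For (b), Step 3 and rescaling show that $H_j$ has total variation at most $e^{\poly}$ whenever $\mathcal L(2^j)\ge e^{-L}$. If this holds for all $j$, then the pointwise limit $\widetilde H$ satisfies the same bound, and so does $H$. Otherwise, let $j$ be the smallest integer with $\mathcal L(2^j)\ge e^{-L}$. By \eqref{eq:bj} and \eqref{eq:tail},
\[
|\widetilde H(t)-H_j(t)|\le\sum_{l<j}|b_l(t)|\le e^{-L}\poly .
\]
By right-continuity the same bound holds for $H-H_j$. Finally, apply this with $C_1AL$ in place of $L$. For a large constant $C_1$, the error is at most $e^{-L}$ and the variation is still at most $e^{\poly}$. \qed

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:general}}

We work in the setting of Theorem~\ref{thm:general}. Theorem~\ref{thm:upper} is the case $\Delta=1$, $p_i=p$. Constants $c,C$ depend only on $p$ and $\bar p$, and $D$ is absolute. Recall that $L=\log n\ge2$. Write $z_{i,s},v_{i,s}$ for the functions \eqref{eq:zv} with parameters $p_i,q_i$. Note that $p_i/q_i\ge\rho$ and $q_i\rho\le\min\{p_i,q_i\}\le1/2$.

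\paragraph{Step 1: The factors are dissipative.}
Let $\Re s\ge-\rho/2$ and $u=e^{\ii\theta}$, and put $W=1+sq_i(1-u)$. For real $\theta$,
\[
|W|\ge|1-u|\Big(\frac12+q_i\Re s\Big)\ge\frac{|1-u|}4 .
\]
Hence $1\le|W|+|s||1-u|\le(1+4|s|)|W|$. Giving $\theta$ an imaginary part of size at most $c(1+|s|)^{-2}$ changes $W$ by at most $\frac12(1+4|s|)^{-1}$. So on that strip, $z_{i,s}(e^{\ii\theta})$ and $v_{i,s}(e^{\ii\theta})$ are holomorphic and bounded by $C(1+|s|)$.

For real $\theta$ we also have
\[
|1-v_{i,s}|^2\ge|1-z_{i,s}|^2\ge\frac{2q_i^2(1-\cos\theta)}{(1+2|s|)^2}.
\]
In \eqref{eq:modulus}, the first bracket is at least $\rho/L$ when $\Re s\ge\sigma_-$, and the second is at least $2/L$ when $\Re s=\sigma_+$. Put $A_s=CL(1+|s|)^2$. It follows that $z_{i,s}(e^{\ii\theta})$ is $A_s$-dissipative for $\Re s\ge\sigma_-$, and $v_{i,s}(e^{\ii\theta})$ is $A_s$-dissipative for $\Re s=\sigma_+$.

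\paragraph{Step 2: Bias.}
Let $H_{k,s}$ be the distribution function of the measure with Fourier transform $\prod_{i\in S_k}z_{i,s}(e^{\ii\omega r_i})$. Then $H_{k,0}(t)=\PP(T_k\le t)$, and $\E\hat H_{k,s}=H_{k,s}$ by \eqref{eq:unbiased}. By Step 1, the Fourier coefficients of each factor are holomorphic in $\Re s>-\rho/2$ and decay geometrically, locally uniformly in $s$. So $H_{k,s}$ and $\hat H_{k,s}$ depend holomorphically on $s$ in the supremum norm.

Lemma~\ref{lem:key}(a) gives $|H_{k,s}(t)|\le A_s^D$ on the strip $\sigma_-\le\Re s\le\sigma_+$. The kernel $\kappa$ has Gaussian decay in this strip, and its only pole is at zero, with residue $1/(2\pi)$. By the residue theorem,
\[
H_{k,0}(t)=\int\kappa(\sigma_++\ii y)H_{k,\sigma_++\ii y}(t)\,dy-\int\kappa(\sigma_-+\ii y)H_{k,\sigma_-+\ii y}(t)\,dy .
\]
The real part of the first integral is $\E h_k(t)$. From \eqref{eq:kernel},
\[
|\kappa(\sigma_-+\ii y)|\le Cn^{-\rho^2/2}e^{-y^2},\qquad
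|\kappa(\sigma_++\ii y)|\le CL\,n^{(1-\rho^2)/2}e^{-y^2}.
\]
Let $g_k(t)=h_k(t)-\mathbf 1\{T_k\le t\}$, so that $\hat F-F=K^{-1}\sum_kg_k$. Applying Lemma~\ref{lem:key}(a) to $H_{k,s}$ on the left line and to $\hat H_{k,s}$ on the right line gives, for all $t$,
\begin{equation}\label{eq:biasvar}
|\E g_k(t)|\le CL^Dn^{-\rho^2/2},\qquad |g_k(t)|\le B:=CL^Dn^{(1-\rho^2)/2}.
\end{equation}

\paragraph{Step 3: Approximation by step functions.}
The part $|y|>L$ of the integral \eqref{eq:Fhat} is at most $CBe^{-L}=CB/n$. The part $|y|\le L$ is a uniform limit of Riemann sums, and there $A_s\le CL^3$. Apply Lemma~\ref{lem:key}(b) to each term of a sufficiently fine Riemann sum. This shows that $g_k$ is uniformly within $CB/n$ of a right-continuous function of total variation at most $B\exp(CL^D)$.

A right-continuous function of total variation $V$ is within $\delta$ of a right-continuous step function with at most $V/\delta$ jumps. Taking $\delta=B/n$, we obtain a step function $\tilde g_k$ with at most $J=\exp(CL^D)$ jumps and
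\[
\sup_t|g_k(t)-\tilde g_k(t)|\le CB/n .
\]
We choose one such function for each possible split of $S_k$, so $\tilde g_k$ depends only on that split.

\paragraph{Step 4: Uniform concentration.}
Finner's inequality \cite{finner} states that if $Y_1,\dots,Y_K\ge0$ are functions of independent variables, each variable entering at most $\Delta$ of them, then $\E\prod_kY_k\le\prod_k(\E Y_k^\Delta)^{1/\Delta}$. Suppose $Z_k$ depends only on the split of $S_k$ and $|Z_k|\le b$, and let $\bar Z=K^{-1}\sum_kZ_k$. Finner's inequality and Hoeffding's lemma give $\E e^{\lambda(\bar Z-\E\bar Z)}\le e^{\lambda^2b^2/(2n)}$. Therefore
\begin{equation}\label{eq:hoeffding}
\PP(|\bar Z-\E\bar Z|>bx)\le2e^{-nx^2/2}.
\end{equation}

The expected number of jumps of $\tilde g_k$ in a set, averaged over $k$, is a deterministic measure on $\R$ of mass at most $J$. Choose $-\infty=t_0<t_1<\dots<t_N=\infty$, with $N\le nJ+1$, such that each open interval $(t_l,t_{l+1})$ has measure at most $1/n$. Let $W_l$ be the fraction of groups for which $\tilde g_k$ jumps in this open interval. Then $\E W_l\le1/n$.

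Let $\bar g=K^{-1}\sum_k\tilde g_k$, with $\bar g(-\infty)$ defined as the limit. For $t\in[t_l,t_{l+1})$,
\[
|\bar g(t)-\E\bar g(t)|\le|\bar g(t_l)-\E\bar g(t_l)|+CB(W_l+\E W_l).
\]
Apply \eqref{eq:hoeffding} to the $2N$ averages $\bar g(t_l)$ and $W_l$. With probability at least $1-\beta$, the right side is at most $CB\sqrt{\log(4N/\beta)/n}$ for all $l$. Since $\log N\le CL^D$, Step 3 and \eqref{eq:biasvar} give $\sup_t|\hat F(t)-F(t)|\le\eps$.

\paragraph{Step 5: Coverage and width.}
Let $G(t)=K^{-1}\sum_k\mathbf 1\{|T_k|\le t\}$. On the event of Step 4, $\sup_{t\ge0}|\hat G(t)-G(t)|\le2\eps$. So every $t$ in the set defining $\hat Q$ has $G(t)\ge1-\alpha+\beta$, and every $t$ with $G(t)\ge1-\alpha+\beta+4\eps$ belongs to that set. This gives both bounds on $\hat Q$. The average coverage is
\[
\E\,G(\hat Q)\ge(1-\beta)(1-\alpha+\beta)\ge1-\alpha,
\]
because $\beta\le\alpha$. For random exchangeable groups in Theorem~\ref{thm:upper}, apply this conditionally on the residuals. Since $\hat Q$ is symmetric in the groups, all $K$ marginal coverage probabilities are equal. \qed

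\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants depend on $p$ and $\alpha$, and $K$ is large. Since $1+\chi^2$ is multiplicative over independent groups, for (b) it suffices to show that the divergence for one group is $o(1/K)$.

First let $p\ge1/2$. Fix $m$ with $p^m<1-\alpha$ and put $\eps=K^{-1/2}/\log K$. Under $P_\pm$, let the group consist of $m$ ones with probability $(\alpha\mp\eps)/(1-p^m)$, and of $m$ zeros otherwise. Then (a) holds. The divergence for one group is $O(\eps^2)=o(1/K)$, even if the whole group is observed.

From now on $p<1/2$, so $\rho=p/q$.

\paragraph{Step 1: Construction.}
Set
\[
L=\lceil\log K\rceil,\quad\theta=\frac{2\pi}{L^2},\quad h=L^3,\quad
M=\Big\lceil\frac{\rho L}{2\theta^2}\Big\rceil,\quad m=(L+1)M+L(h-1).
\]
Then $m\asymp L^6$ and $M\theta^2=\rho L/2+O(1)$. Define the homogeneous polynomial
\[
f(z,w)=z^Mw^{LM}\Big(\frac1h\sum_{j=0}^{h-1}(e^{-\ii\theta}z)^jw^{h-1-j}\Big)^L=\sum_{N=0}^mc_Nz^Nw^{m-N}.
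\]
We have $\sum_N|c_N|=1$. Also $f(1,1)=0$, because $h\theta=2\pi L$.

Let $\zeta$ be the complex measure on $\{0,1\}^m$ that spreads the mass $c_N$ evenly over the strings with $N$ ones. Its total mass is zero. Let $U$ be the probability measure that does the same with masses $1/(m+1)$, so that $|\zeta|\le(m+1)U$. The measure $U$ is the law of coin flips with a uniformly distributed bias. Hence, under $U$, the number of ones in any $b$ fixed positions is uniform on $\{0,\dots,b\}$.

Identify a pair $(x,x')\in\{0,1\}^m\times\{0,1\}^m$ with the residual vector $(x,-x')$. Let $\pi_0$ be the probability that $T_1=0$ under $U\otimes U$. Conditioning on the split and on $x'$ gives
\[
\pi_0\le\E\frac1{1+\mathrm{Bin}(m,q)}\le\frac1{q(m+1)}.
\]
So $\lambda=\alpha/(1-\pi_0)$ lies in $[\alpha,1)$. With $\eta=(m+1)^{-5}$ and $\delta_{\mathbf 0}$ the point mass at the zero vector, define
\[
P_0=(1-\lambda)\delta_{\mathbf 0}+\lambda\,U\otimes U,\qquad
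P_\pm=P_0\pm\lambda\eta\,\Re(\zeta\otimes\bar\zeta).
\]
The perturbation has total mass zero and modulus at most $(m+1)^{-3}P_0$. So $P_\pm$ are probability measures.

\paragraph{Step 2: The test sums differ.}
Write $f(p+qu,1)=\sum_{j=0}^ma_ju^j$. Then $a_j$ is the $\zeta$-mass, averaged over the split, of the event that the test positions contain $j$ ones. We have $T_1=0$ exactly when $x$ and $x'$ have equally many ones in their test positions. Therefore
\[
\PP_{P_\pm}(T_1=0)=1-\alpha\pm\eps,\qquad\eps=\lambda\eta\sum_j|a_j|^2 .
\]
Let $z_*=p+qe^{\ii\theta/q}$. Then $1\ge|z_*|^2=1-pq|1-e^{\ii\theta/q}|^2\ge1-\rho\theta^2$, so $|z_*|^M\ge ce^{-\rho^2L/4}$. Also $e^{-\ii\theta}z_*=1+O(\theta^2)$. Hence the average inside the bracket in $f(z_*,1)$ is $1+O(h\theta^2)=1+O(1/L)$, and its $L$-th power has modulus at least $c$. By the Cauchy--Schwarz inequality,
\[
\eps\ge\frac{\alpha\eta\,|f(z_*,1)|^2}{m+1}\ge c\,m^{-6}e^{-\rho^2L/2}\ge c\,K^{-\rho^2/2}(\log K)^{-36}.
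\]
This proves (a).

\paragraph{Step 3: The calibration marginals are small.}
Let $\zeta_b(j)$ be the $\zeta$-mass of the event that $b$ given positions contain $j$ ones. We claim that
\begin{equation}\label{eq:marginal}
|\zeta_b(j)|\le C(m+1)K^{-1/4}\qquad\text{whenever }|b/m-p|\le1/L .
\end{equation}
Fix such a $b$, and put $p'=b/m$ and $q'=1-p'$. For $|u|=|u'|=1$, let $z=q'+p'u$ and $w=q'+p'u'$. Expanding over the set of positions that contribute a factor $p'$ gives
\[
f(z,w)=\sum_{l=0}^m\binom ml(p')^l(q')^{m-l}\sum_{j=0}^l\zeta_l(j)\,u^j(u')^{l-j}.
\]
The binomial weight at its mode $l=b$ is at least $1/(m+1)$. A coefficient of a polynomial is bounded by its maximum on the torus, so it suffices to prove $|f(z,w)|\le CK^{-1/4}$.

We have $|z|,|w|\le1$, so the average inside the bracket in $f$ has modulus at most $\min\{1,\,2/(h|e^{-\ii\theta}z-w|)\}$. If $|e^{-\ii\theta}z-w|\ge6/h$, then $|f|\le3^{-L}\le K^{-1/4}$. Otherwise, the triangle inequality gives
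\[
|1-z|+|1-w|\ge|1-e^{-\ii\theta}|-6/h=\theta\,(1-O(1/L)).
\]
By Cauchy--Schwarz,
\[
|1-z|^2+L|1-w|^2\ge\frac{(|1-z|+|1-w|)^2}{1+1/L}\ge\theta^2(1-O(1/L)).
\]
Now $|z|^2=1-(q'/p')|1-z|^2$, the same identity holds for $w$, and $q'/p'=\rho^{-1}(1+O(1/L))$. Thus
\[
|f|\le|z|^M|w|^{LM}\le\exp\Big\{-\frac{M\theta^2}{2\rho}\big(1-O(1/L)\big)\Big\}\le Ce^{-L/4}.
\]
This proves \eqref{eq:marginal}.

\paragraph{Step 4: The divergence.}
The observation from one group consists of its split and its calibration residuals. Relative to its law under $P_0$, its laws under $P_\pm$ have densities $1\pm\Lambda$, where $|\Lambda|\le(m+1)^{-3}\le1/2$.

Suppose the two halves have $b$ and $b'$ calibration positions, both within $m/L$ of $pm$. Suppose these positions contain $j$ and $j'$ nonzero residuals. Dropping the point mass from the denominator and using \eqref{eq:marginal},
\[
|\Lambda|\le\eta\,(b+1)(b'+1)\,|\zeta_b(j)|\,|\zeta_{b'}(j')|\le\frac C{m\sqrt K}.
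\]
By Hoeffding's inequality, the other splits have total probability at most $4e^{-2m/L^2}$. The divergence for one group is therefore
\[
\E_{P_0}\frac{4\Lambda^2}{1+\Lambda}\le8\,\E_{P_0}\Lambda^2\le\frac C{m^2K}+8e^{-2m/L^2}=o(1/K).
\]
This proves (b). \qed

\begin{remark}
For the same two laws, the probabilities that the \emph{complete} group sums to zero differ by $2\lambda\eta\sum_N|c_N|^2\ge c(\log K)^{-36}$. So, for $p<1/2$, the distribution of complete group totals cannot be estimated uniformly at any polynomial rate, although the distribution of the test sums can.
\end{remark}

\section{Proof of Theorem~\ref{thm:minimax}}

For the upper bound, run Algorithm~\ref{alg} with $\beta=K^{-2}/2$. Theorem~\ref{thm:upper} gives (V). The $T_k$ are i.i.d., so the DKW inequality \cite{massart} applies. With probability at least $1-\beta$, the empirical and population distribution functions of the $|T_k|$ differ by at most $\delta=\sqrt{\log(2/\beta)/(2K)}$. Together with Theorem~\ref{thm:upper}, this gives $\hat Q\le Q^P_{1-\alpha+\beta+4\eps+\delta}$ with probability at least $1-K^{-2}$. So (E) holds with the stated slack.

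For the lower bound, take $P_\pm$ and $\eps$ from Theorem~\ref{thm:lower}, with all predictions equal to zero. Suppose a rule has slack at most $\eps$, and let $\mathcal E$ be the event $\mathcal C(\Stest_1)\ne\{0\}$. Since $Q^{P_+}_{1-\alpha+\eps}=0$, condition (E) gives $\PP_{P_+}(\mathcal E)\le K^{-2}$, whatever finite factor multiplies the oracle threshold. Independent randomization does not change the divergence. So, by Cauchy--Schwarz, for large $K$,
\[
\PP_{P_-}(\mathcal E)\le\sqrt{\big(1+\chi^2(\mathbb O_-\|\mathbb O_+)\big)\,\PP_{P_+}(\mathcal E)}\le\frac2K .
\]
The coverage of the first group under $P_-$ is then at most $1-\alpha-\eps+2/K<1-\alpha$. This contradicts (V). \qed

\begin{thebibliography}{99}\small
\bibitem{dos} A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
\bibitem{dsc} P. Diaconis and L. Saloff-Coste. Convolution powers of complex functions on $\Z$. \emph{Math. Nachr.} 287, 2014.
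\bibitem{symmpi} E. Dobriban and M. Yu. SymmPI: Predictive inference for data with group symmetries. arXiv:2312.16160.
\bibitem{drwy} Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. \emph{ITCS}, 2012.
\bibitem{eriksson} E. Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.
\bibitem{esseen} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 1968.
\bibitem{finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{glss} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 2015.
\bibitem{gazin} U. Gazin, G. Blanchard and E. Roquain. Transductive conformal inference with adaptive scores. \emph{AISTATS}, 2024.
\bibitem{batch} Y. Lee, E. Tchetgen Tchetgen and E. Dobriban. Batch predictive inference. arXiv:2409.13990, 2024.
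\bibitem{lz} R. Luo and Z. Zhou. Conformalized interval arithmetic with symmetric calibration. \emph{AAAI}, 2025. arXiv:2408.10939.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{ms} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem{psw} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{COLT}, 2017. arXiv:1702.05574.
\bibitem{pw} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem{cqr} Y. Romano, E. Patterson and E. Cand\`es. Conformalized quantile regression. \emph{NeurIPS}, 2019.
\bibitem{shamir} A. Shamir. How to share a secret. \emph{Commun. ACM} 22, 1979.
\bibitem{tv} T. Tao and V. Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.} 169, 2009.
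\bibitem{thomee} V. Thom\'ee. Stability of difference schemes in the maximum-norm. \emph{J. Differential Equations} 1, 1965.
\bibitem{vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\end{thebibliography}

\end{document}
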